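# Minimax Regret of Causally Abstracted Bandits up to Logarithms: A Fourth-Root Law for Discrete Markovian Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Causally abstracted multi-armed bandits (CAMABs) relate a detailed decision problem to a coarse causal model of it. Existing guarantees treat the coarse model as a list of arms, and are vacuous when arms are combinations of interventions. We determine, up to logarithmic factors, the worst-case regret when its causal structure is used.

We assume that the abstract model is discrete, unconfounded and fully observed, with a known graph and $D$ unknown parameters. The abstraction map is known and preserves the reward. Its error on the joint outcome is at most $\varepsilon$ in Jensen–Shannon distance.

Suppose the learner has $N$ calls to an abstract simulator that accepts any intervention. For bounded in-degree and domain sizes, the minimax regret per round over $T$ base rounds is
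$$\min\Big\{1,\ \varepsilon+\Big(\frac{D\varepsilon^4}{1+N\varepsilon^2}\Big)^{1/4}+\sqrt{\frac{D}{N+T}}\Big\},$$
and is attained without knowing $\varepsilon$. If instead $M$ base experiments precede $T$ abstract rounds and $\varepsilon$ is known, it is $\min\{1,\sqrt{D/T},D^{1/4}\varepsilon+\sqrt{D/M}\}$, with no restriction on degrees or domains.

Abstraction error is thus amplified by the fourth root of the model size. In the worst case, using both levels can be polynomially better than using either. Our algorithm is not computationally efficient.

## 1 Introduction

A *causal multi-armed bandit* (CMAB) is a decision problem whose arms are interventions on a structural causal model (SCM) [Lattimore et al., 2016]. When the real system is too detailed to model, one may turn to a coarse description of it. Zennaro et al. [2024] formalized this as a CAMAB, which consists of a base CMAB, an abstract CMAB and a map between them. The quality of the map is measured by its *interventional consistency* (IC) error. They showed that natural transfer rules can fail, left regret guarantees for their main algorithm open, and called for measures of an abstraction's effect on decisions.

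Dyer et al. [2025] bounded the regret when the abstract model is a cheap simulator. They note that their algorithm must know the error, and that it makes no use of the causal structure.

The second limitation matters most. An advertiser who fills $s$ slots from $q$ candidates each has $q^s$ arms, while a click model has $O(sq)$ parameters. Sampling every abstract arm is then impossible. The learner must fit the abstract mechanisms and extrapolate to untested arms, and extrapolation amplifies the abstraction error. We determine by how much.

**Contributions.** We work under the assumptions of Sec. 3: a known, reward-preserving map onto a discrete, unconfounded, fully observed model with a known graph. The rates below are tight up to logarithmic factors, in the worst case over graphs and action sets.

- When the abstract mechanisms are learned from polynomially many base experiments, the optimal approximation factor for the IC error is $D^{1/4}$ (Thm. 5.3).
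- For bounded in-degree and domains, $N$ calls to an unrestricted simulator lower the amplification in the base regret to $1+(D/(1+N\varepsilon^2))^{1/4}$. This is attained without knowing $\varepsilon$ (Thm. 5.4).
- For known $\varepsilon$, we find the minimax regret in the direction studied by Zennaro et al., from the base to the abstract model (Thm. 5.5).

We also show that the IC error must be measured on the joint outcome. Measuring it on the reward alone gives no such guarantees (Prop. 4.1).

The exponent has a simple intuition. Suppose an action uses $s$ wrongly estimated parameters, each contributing $x$ to a squared distance. Repeating one action exposes a single wrong parameter when $x\gtrsim\varepsilon^2$. Pooling many actions exposes the whole set when $s^2x/D\gtrsim\varepsilon^2$. An undetected squared error therefore satisfies
$$sx\lesssim\min\{s\varepsilon^2,\ D\varepsilon^2/s\}\le\sqrt D\,\varepsilon^2 .$$
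A simulator lowers the first threshold to $1/N$. The proof must reach both thresholds at the parametric sample size, without knowing which parameters an action uses.

## 2 Background

**Causal models.** The abstract SCM $\mathcal M'$ has variables $V_i$ with finite domains of sizes $m_i$, and independent exogenous noises. Its mechanisms are conditional probability tables, with
$$D=\sum_i (m_i-1)\prod_{j\in \mathrm{pa}(i)}m_j$$
free parameters. We write $m=\max_i m_i$ and let $d\ge1$ bound the in-degree.

**Causal MABs.** A CMAB is an SCM with a reward variable and a finite set of interventions, called actions. Each round returns a fresh sample under the chosen action. The *regret* is the expected sum, over the rounds, of the gap between the best mean reward and that of the chosen action.

**Causal abstraction.** An abstraction $\alpha$ groups relevant base variables into abstract variables, and maps their values to abstract values [Rischel, 2020]. It sends a base action $a$ to an abstract intervention $\alpha(a)$.

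**Distances.** The Hellinger distance is given by $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. It is within a factor $\sqrt2$ of the Jensen–Shannon distance [Topsøe, 2000], so the two are interchangeable in our rates. We use three standard facts.

- The means of a $[0,1]$-valued function under $P$ and $Q$ differ by at most $\sqrt2\,h(P,Q)$.
- $h^2\le\mathrm{KL}/2$, and $h^2$ is subadditive over products.
- A sum of independent $[0,1]$-valued variables with mean at most $\mu$ reaches $t\ge6\mu$ with probability at most $2^{-t}$ (Chernoff).

## 3 CAMABs

We assume the following throughout.

- **(A1)** The abstract model is as in Sec. 2. Its graph is known and its tables are not. The base SCM is arbitrary and unknown.
- **(A2)** The map $\alpha$ is known. Every base action $a\in\mathcal A$ has an image, and the abstract action set is $\alpha(\mathcal A)$.
- **(A3)** Rewards lie in $[0,1]$, are not set by any action, and are left unchanged by $\alpha$.
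- **(A4)** At either level, the learner observes all abstract variables.

We call the abstract graph, $\mathcal A$ and $\alpha$ together the *design*. A design is *$D$-small* if its abstract variables are binary, have in-degree at most two, and carry at most $D$ parameters.

We study two protocols.

- **Abstract to base.** The learner makes $N\ge0$ free calls to a simulator of $\mathcal M'$, and plays $T$ rounds of the base CMAB. The simulator accepts any hard intervention on abstract variables, including those outside $\alpha(\mathcal A)$.
- **Base to abstract.** The learner makes $M\ge1$ free base experiments from $\mathcal A$, and then plays $T$ rounds of the abstract CMAB.

Let $\Lambda=2+D+N+M+T$, with unused budgets set to zero. The notation $\tilde O,\tilde\Omega$ hides fixed powers of $\log\Lambda$, and $\lesssim$ hides absolute constants. No bound depends on $|\mathcal A|$ or on the size of the base model.

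**Example 3.1 (Gated cascade).** There are $s$ slots with $q\ge2$ candidate ads each, listed as $j=1,\dots,sq$. The variable $X_j$, which is $0$ by default, indicates that ad $j$ is shown. The abstract model is
$$Z_0=0,\qquad Z_j=Z_{j-1}\vee(X_j\wedge U_j),\qquad U_j\sim\mathrm{Bernoulli}(p_j),$$
with reward $Z_{sq}$. An action sets all the $X_j$ so that one ad per slot is shown.

Let $p=1/(4s)$ and $\delta\in(0,1]$. Each slot $g$ has one hidden ad $z_g$ with $p_j=(1+\delta)p$, and all other ads have $p_j=p$. A hidden ad that is shown is a *match*.

The base model has the same variables, and $\alpha$ is the identity. In it, hidden ads keep their advantage only when there are at least $\tau$ matches. Otherwise every ad has click probability $p$. This design is $5sq$-small.

## 4 Measuring error in CAMABs

Let $Q^a$ be the law of the abstracted outcome of base action $a$, on the abstract variables that $\alpha(a)$ does not set. Let $P_\theta^a$ be the law of these variables under $\alpha(a)$ when the abstract tables are $\theta$. The IC error of $\theta$ is
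$$e(\theta)=\max_{a\in\mathcal A}h(Q^a,P^a_\theta).$$
The IC error of the CAMAB is $e(\theta^*)$, where $\theta^*$ denotes the tables of $\mathcal M'$.

This is Def. 2.4 of Zennaro et al. [2024], applied to the joint outcome of each action. Their algorithms use a variant that looks only at the reward. That variant cannot support the use of causal structure.

**Proposition 4.1 (Reward-only error does not suffice).** *For every $n$ there is a $5n$-small design and a family of CAMABs on it with the following properties. The base and abstract reward laws agree under every action. Yet every learner with $N=0$ has base regret at least $T/2$ on some member, for each $T\le2^{n-1}$.*

To analyze the joint error, we represent the tables by coins. A table row with $m_i$ values is sampled by tossing $m_i-1$ coins in order until the first head. The value is the index of that head, or $m_i$ if there is none.

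The tables thus become a vector $\theta\in[0,1]^D$ of coin biases. An intervention becomes a known decision tree that tosses each coin at most once, and its outcome identifies the leaf reached.

For two tables, let $u_c(\theta,\theta')$ be the squared Hellinger distance between their versions of coin $c$. Relative to a reference $\theta$, define
$$w_a(c)=P^a_\theta(c\text{ is tossed}),\qquad F_a(u)=\mathbb E_{P^a_\theta}\min\Big\{1,\sum_{c\text{ tossed}}u_c\Big\}.$$

**Lemma 4.2 (Distance through coins).** *Let $\theta\in(0,1)^D$, $\theta'\in[0,1]^D$ and $u=u(\theta,\theta')$. For every intervention $a$,*
$$F_a(u)/7\ \le\ h^2(P^a_\theta,P^a_{\theta'})\ \le\ 12F_a(u).$$

This is a discrete estimate of the kind known for Hellinger processes [Jacod and Shiryaev, 2003]. All proofs are in App. A.

## 5 Transferring information in CAMABs

### 5.1 Transfer of mechanisms

Our algorithm, `TMech`, keeps a set $\Theta$ of plausible tables. Put
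$$L=15\ln\Lambda,\qquad \gamma=1/\Lambda,\qquad \kappa=3(d+1)m^d,\qquad \phi(\zeta)=\big(D\zeta^2\min\{\zeta^2,\kappa/N\}\big)^{1/4},$$
where $\kappa/0=\infty$. Biases are restricted to the grid $\Gamma=\{\sin^2\frac{(2g-1)\pi}{4G}:g=1,\dots,G\}$, with $G=2\Lambda^2$.

**Tests.** Let $S$ be a nonempty set of coins and let $y\in\Gamma^S$. Write $\ell_t(y)$ for the likelihood under $y$ of those tosses in round $t$ that involve coins of $S$. Define
$$f_t(y,y')=\frac{\ell_t(y)-\ell_t(y')}{\ell_t(y)+\ell_t(y')}.$$
For an interval $I$ of rounds, $\theta$ *passes test $(I,S)$ at tolerance $\zeta$* if
$$\sum_{t\in I}f_t(\theta_S,y)\ge-16|S|L-11|I|\zeta^2\qquad\text{for all }y\in\Gamma^S .$$
To *filter* $\Theta$ is to delete the tables that fail a test, unless this would leave $\Theta$ empty.

**Widths.** The *width* of action $a$ is $\max_{\theta,\theta'\in\Theta}h(P^a_\theta,P^a_{\theta'})$. In *learning mode*, let $\mathcal A(\Theta)=\mathcal A$. In *bandit mode*, let $\mathcal A(\Theta)$ be the set of actions that are optimal under some $\theta\in\Theta$. Let $W(\Theta)$ be the largest width in $\mathcal A(\Theta)$. Both $\mathcal A(\Theta)$ and $W(\Theta)$ shrink with $\Theta$.

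> **Algorithm 1: `TMech`**
>
> 1. Set $\Theta=\Gamma^D$.
> 2. Call the simulator $N$ times. In each call, independently leave each variable free with probability $1/(d+1)$, and otherwise set it to a uniform value. Filter $\Theta$ at tolerance $\gamma$, using all $S$ and taking $I$ to be the $N$ calls.
> 3. In *phase* $r=1,2,\dots$, let $K=2^r$ and let $\zeta_r$ solve $\phi(\zeta_r)^2=D/K$. Run $K$ *epochs*, each as follows.
>    - Choose $a\in\mathcal A(\Theta)$ of largest width.
>    - Draw $b\in\{1,\dots,K\}$ with $\Pr(b\ge y)=1/y$ for $y=1,\dots,K$. Play $a$ for $b$ base rounds.
>    - Filter $\Theta$ at tolerance $\zeta_r$, using all $S$ and all intervals of the rounds played in this phase.
> 4. When the base budget is spent, return any $\hat\theta\in\Theta$.

Tests on a single batch expose errors concentrated on one coin. Tests on a whole phase expose errors spread over many coins. The random batch length tries every scale of the first kind, at logarithmic expected cost.

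For the analysis, suppose $e(\theta^*)\le\varepsilon$. Let $\theta^\circ$ be a grid point nearest to $\theta^*$, coin by coin in Hellinger distance. From now on, $\theta^\circ$ is the reference for $w_a$, $F_a$ and $u$. Call phase $r$ *valid* if $\zeta_r\ge\varepsilon+\gamma$. The valid phases come first, since $\zeta_r$ decreases.

A phase can start only if $2^r\le\Lambda$. In the analysis we let all such phases run to completion. Let $\Theta^r$ be the set after phase $r$, and let $\Theta^0$ be the set after step 2.

**Lemma 5.1 (Soundness and power of the tests).** *There is an event $\mathcal E$ of probability at least $1-\Lambda^{-4}$ on which the following holds in step 2 and in every valid phase. The table $\theta^\circ$ passes every test. Every $\theta$ that passes $(I,S)$ at tolerance $\zeta$ satisfies*
$$\sum_{t\in I}F_{a_t}\big(u(\theta^\circ,\theta)\mathbf 1_S\big)\le C_0\big(|S|L+|I|\zeta^2\big),\qquad C_0=900.\tag{1}$$
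*In step 2, $F_{a_t}$ is averaged over the random intervention.*

**Lemma 5.2 (Width after one phase).** *In either mode, every valid phase $r$ satisfies $\mathbb E\,W(\Theta^r)^2\lesssim L^3D/2^r$.*

In learning mode with $N=0$, the algorithm approximately minimizes the IC error. No abstract model needs to be given in advance.

**Theorem 5.3 (Learning the abstract mechanisms).** *Assume (A1)–(A4), and let $e^*=\min_\theta e(\theta)$.*

*(i) From $M$ base experiments, and without knowing $e^*$, `TMech` returns $\hat\theta$ with*
$$\mathbb E\,e(\hat\theta)\le\tilde O\big(D^{1/4}e^*+\sqrt{D/M}\big).$$

*(ii) There are absolute constants $c,C>0$ with the following property. If $0<\varepsilon\le1/3$, $D\ge10$ and $D\ge C\log(DM)$, there is a $D$-small design on which every learner has*
$$\mathbb E\,e(\hat\theta)\ge c\min\Big\{1,\ \varepsilon\Big(\frac{D}{\log(DM)}\Big)^{1/4}\Big\}$$
*for some base model with $e^*\le\varepsilon$.*

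In particular, a constant-factor approximation needs exponentially many experiments.

### 5.2 Transfer from the abstract to the base model

Define
$$\rho(N)=\min\Big\{1,\ \varepsilon+\Big(\frac{D\varepsilon^4}{1+N\varepsilon^2}\Big)^{1/4}+\sqrt{\frac D{N+T}}\Big\}.$$

**Theorem 5.4 (Minimax base regret).** *Assume (A1)–(A4) and a simulator that accepts any intervention.*

*(i) On every CAMAB with IC error at most $\varepsilon$, `TMech` in bandit mode has regret $\tilde O(T\rho(N/\kappa))$. It does not use $\varepsilon$.*

*(ii) For all $D\ge10$, $N\ge0$, $T\ge1$ and $\varepsilon\in[0,1]$, there is a $D$-small design on which every learner has regret $\tilde\Omega(T\rho(N))$ for some CAMAB with IC error at most $\varepsilon$. This holds even if the learner knows $\varepsilon$ and interleaves its calls with its rounds.*

For bounded $d$ and $m$, the two bounds match. The amplification is $D^{1/4}$ until $N\approx\varepsilon^{-2}$. It then falls as $N^{-1/4}$, and reaches one at $N\approx D\varepsilon^{-2}$.

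**Example 5.5 (Two levels beat either).** Consider $D$-small designs with $\varepsilon=D^{-1/4}$ and $T=D^2$. With no simulator, the worst-case regret per round is $\tilde\Omega(1)$. An action chosen from $N=D$ simulator calls alone also has worst-case gap $\tilde\Omega(1)$, by part (ii) with $T=1$. With the same $D$ calls and base feedback, the regret per round is $\tilde O(D^{-1/8})$.

### 5.3 Transfer from the base to the abstract model

**Theorem 5.5 (Minimax abstract regret).** *Assume (A1)–(A4), and let*
$$\rho'=\min\big\{1,\ \sqrt{D/T},\ D^{1/4}\varepsilon+\sqrt{D/M}\big\}.$$

*(i) A learner that knows $\varepsilon$ can achieve regret $\tilde O(T\rho')$ on every CAMAB with IC error at most $\varepsilon$.*

*(ii) For all $D\ge10$, $M,T\ge1$ and $\varepsilon\in[0,1]$, there is a $D$-small design on which every learner has regret $\tilde\Omega(T\rho')$ for some CAMAB with IC error at most $\varepsilon$.*

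Up to logarithms, base data improve the worst-case rate only when $M\gg T$ and $\varepsilon\ll\min\{D^{-1/4},D^{1/4}/\sqrt T\}$.

## 6 Related work

The closest works are Zennaro et al. [2024] and Dyer et al. [2025]. Their bounds depend on the number of arms, as do those for bandits with biased offline data [Cheung and Lyu, 2024]. Yabe et al. [2018] study causal bandits with unknown tables, and Acharya et al. [2018] learn causal networks under all interventions. Both assume that the model is correct. Our square-root terms are the familiar parametric rate; what is new is the dependence on $\varepsilon$.

In misspecified linear bandits the amplification is the square root of the dimension [Du et al., 2020; Lattimore et al., 2020]. The reinforcement learning bounds of Li and Yang [2023] likewise carry a square root of the eluder dimension. These works constrain errors in means, whereas the IC error constrains whole outcome distributions. Dann et al. [2026] learn simulators that are accurate for all policies, with guarantees based on online regret or on a coverage constant.

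Several of our tools are borrowed.

- The random interventions in step 2 follow the covering designs of Acharya et al. [2018].
- The statistic $f_t$ is that of Suresh [2021], in the tradition of robust Hellinger tests [Baraud, 2011].
- Adapting to the error by phased elimination follows Lattimore et al. [2020].
- The batch lengths resemble the restart schedules of Luby et al. [1993].
- Balancing concentrated against diffuse errors, and hiding a planted set behind a threshold, are ideas from the approximation of set functions [Goemans et al., 2009; Svitkina and Fleischer, 2011].
- Example 3.1 modifies the cascade model of Kveton et al. [2015].

## 7 Conclusion

Under (A1)–(A4), we have determined up to logarithms the worst-case value of an approximate abstraction. Specifically: (i) base experiments alone amplify the IC error by $D^{1/4}$; (ii) for bounded in-degree and domains, an unrestricted simulator reduces this factor at an identified rate; and (iii) neither guarantee survives with base data alone if the error is measured only on the reward, in the sense of Prop. 4.1.

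The results have limits. The lower bounds hold for particular designs, not for every graph. The algorithm searches exponentially large sets. We learn the abstract mechanisms, but not the map $\alpha$. The optimal dependence on $\kappa$ remains open, as does the rate for a simulator restricted to $\alpha(\mathcal A)$.

## A Proofs

### A.1 Proof of Proposition 4.1

Let $z$ be uniform in $\{0,1\}^n$, and let the actions be $\mathrm{do}(X=x)$ for $x\in\{0,1\}^n$. In the abstract model, $Z_0=1$ and $Z_j=Z_{j-1}\wedge\mathbf 1[X_j=z_j]$. In the base model, $Z_j=0$ for $1\le j<n$ and $Z_n=\mathbf 1[X=z]$. The reward is $Z_n$ and $\alpha$ is the identity, so the reward laws agree.

The learner sees only zeros until it plays $z$. It therefore plays $z$ within $T$ rounds with probability at most $T2^{-n}\le1/2$. ∎

### A.2 Proof of Lemma 4.2

Let $p,p'$ be the two laws on leaves, let $U=\sum_{c\text{ tossed}}u_c$, and write $F=F_a(u)$. Expectations are under $p$.

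*Lower bound.* For each coin, the geometric mean of its two laws has mass $1-u_c>0$. Normalize it, and let $r$ be the resulting law on leaves. Then $\sqrt{pp'}=r(1-g)$, where $g=1-\prod_{c\text{ tossed}}(1-u_c)$. Hence
$$h^2=\sum rg\ge\sum\sqrt{pp'}\,g .$$
Since $p\le(\sqrt p-\sqrt{p'})^2+2\sqrt{pp'}$ and $g\le1$, we get $\mathbb Eg\le4h^2$. Finally, $g\ge1-\exp(-U)\ge0.63\min\{1,U\}$, so $F\le7h^2$.

*Upper bound.* Pad every path to length $D$ with dummy tosses for which $u=0$. Let $c_i$ be the $i$-th coin and let $U_i=\sum_{l\le i}u_{c_l}$. Both are determined by the first $i-1$ tosses.

Let $Y_i$ be the square root of the likelihood ratio of $\theta'$ to $\theta$ after $i$ tosses. Then $Y_i^2$ is a martingale, and $\mathbb E[Y_i\mid\text{past}]=Y_{i-1}(1-u_{c_i})$.

Let $\sigma$ be the first $i\ge0$ such that $i=D$, or $Y_i>2$, or $U_{i+1}>1$. This is a stopping time, and
$$A:=1-\mathbb EY_\sigma=\mathbb E\sum_{i\le\sigma}Y_{i-1}u_{c_i}\le2F .$$
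Since $\mathbb EY_\sigma^2=1$, we have $\mathbb E(Y_\sigma-1)^2=2A$. For $y>2$ we have $y\le2(y-1)^2$, so $\mathbb E[Y_\sigma;Y_\sigma>2]\le4A$. Therefore
$$h^2=1-\mathbb EY_D\le A+\mathbb E[Y_\sigma;\sigma<D]\le A+4A+2\Pr(U>1)\le12F.\qquad∎$$

### A.3 Proof of Lemma 5.1

*The grid.* Coins with biases $\sin^2x$ and $\sin^2x'$ have $u=1-\cos(x-x')$. So $u_c(\theta^\circ,\theta^*)\le1/(3G^2)$, and Lemma 4.2 gives $h(P^a_{\theta^\circ},P^a_{\theta^*})\le\gamma$ for every intervention. In step 2 and in valid phases, each observation thus has a law $Q$ within the current tolerance $\zeta$ of $P=P^a_{\theta^\circ}$.

*One round.* Fix $S$ and $y\in\Gamma^S$. Let $P'$ be the law obtained from $\theta^\circ$ by replacing its coordinates in $S$ with $y$. Coins outside $S$ cancel from the likelihood ratio, so $f=f_t(\theta^\circ_S,y)$ equals $(P-P')/(P+P')$ at the observed leaf.

Put $\Delta=\sum(P-P')^2/(P+P')$, which is at least $2h^2(P,P')$. Then $\mathbb E_Pf=\Delta/2$ and $\mathbb E_Pf^2\le\Delta$. Since $|f|\le1$ and $\|\sqrt Q-\sqrt P\|_2\le\sqrt2\zeta$,
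$$\sqrt{\mathbb E_Qf^2}\le\sqrt\Delta+\sqrt2\zeta,\qquad|\mathbb E_Qf-\mathbb E_Pf|\le\sqrt2\zeta\,(2\sqrt\Delta+\sqrt2\zeta)\le\Delta/4+10\zeta^2 .$$
The second inequality is Cauchy–Schwarz applied to $Q-P=(\sqrt Q-\sqrt P)(\sqrt Q+\sqrt P)$. Using $\exp(-x)\le1-x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E_Q\exp(-f/16)\le1-\tfrac1{16}\big(h^2(P,P')/4-11\zeta^2\big).$$
In step 2 we average this inequality over the random intervention.

*Many rounds.* Condition on the batch lengths, which are drawn independently of everything else. Write $h_t^2$ for $h^2(P,P')$ in round $t$, and put $\beta=16|S|L+11|I|\zeta^2$. Markov's inequality for the resulting exponential supermartingale shows that
$$\sum_{t\in I}f_t(\theta^\circ_S,y)\ge\tfrac14\sum_{t\in I}h_t^2-\beta\tag{2}$$
fails with probability at most $\exp(-|S|L)$.

There are at most $2\Lambda^5$ intervals, and at most $(DG)^k$ pairs $(S,y)$ with $|S|=k$. By a union bound, (2) holds for all of them except with probability $8\Lambda^8\exp(-L)\le\Lambda^{-4}$. This defines $\mathcal E$.

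On $\mathcal E$, (2) shows that $\theta^\circ$ passes every test. If $\theta$ passes $(I,S)$, antisymmetry of $f_t$ gives $\sum_{t\in I}f_t(\theta^\circ_S,\theta_S)\le\beta$. Then (2) with $y=\theta_S$ gives $\sum_{t\in I}h_t^2\le8\beta$. By Lemma 4.2, the left side of (1) is at most $56\beta$, which proves (1). ∎

### A.4 Proof of Lemma 5.2

*Step 0: the simulator.* Let $c$ be a coin in some row of $V_i$. In step 2, $V_i$ is free and its parents are set to that row with probability at least
$$\frac1{d+1}\Big(\frac d{d+1}\Big)^dm^{-d}\ge\frac1\kappa .$$
Given that a row is used, the chance of reaching $c$ within it is the same under every intervention. So a call tosses $c$ with probability at least $w_a(c)/\kappa$, for every $a$. Applying (1) with $S=\{c\}$ shows that, on $\mathcal E$,
$$w_a(c)\,u_c(\theta^\circ,\theta)\le\eta_0^2:=2C_0\kappa L/N\qquad\text{for all }a,\ c\text{ and }\theta\in\Theta^0 .\tag{3}$$

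*Step 1: decomposition.* Fix a valid phase with $K$ epochs and tolerance $\zeta$. Let $a_k$ and $b_k$ be the action and length of epoch $k$, and let $R=\sum_kb_k$. Then $\mathbb ER\le K(1+\ln K)\le KL$.

Among the tables that survive to the start of epoch $k$, let $\theta_k$ maximize $h(P^{a_k}_{\theta_k},P^{a_k}_{\theta^\circ})$. Put $u_k=u(\theta^\circ,\theta_k)$, and note that $a_k$ and $u_k$ are determined before $b_k$ is drawn. By monotonicity of $W$, the triangle inequality and Lemma 4.2,
$$K\,W(\Theta^r)^2\le48\sum_kF_{a_k}(u_k).\tag{4}$$

Put $x_k(c)=w_{a_k}(c)u_k(c)$. At epoch $k$, call $c$ *heavy* if $x_k(c)\ge4C_0\zeta^2$, and *light* otherwise. Say that $c$ has *level* $j\ge0$ if $2^{-j-1}<u_k(c)\le2^{-j}$. Distinct grid points have $u\ge G^{-2}$, so there are at most $L$ levels.

Let $S_{k,j}$ be the set of light coins of level $j$. By subadditivity,
$$F_{a_k}(u_k)\le\sum_{c\text{ heavy}}x_k(c)+\sum_jF_{a_k}(u_k\mathbf 1_{S_{k,j}}).\tag{5}$$

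*Step 2: heavy coins.* Coins with $x_k(c)<4C_0L/K$ contribute at most $4C_0LD$ over the whole phase.

For any other heavy coin, say that $(k,c)$ is a *success* if $b_k\ge4C_0L/x_k(c)$. This threshold lies in $[1,K]$. Given the past, a success therefore has probability at least $x_k(c)/(8C_0L)$.

Suppose $\mathcal E$ holds and $(k,c)$ is a success. Apply (1) to the rounds of epoch $k$, with $S=\{c\}$. Every table $\theta$ that survives the epoch has
$$w_{a_k}(c)\,u_c(\theta^\circ,\theta)\le C_0(L/b_k+\zeta^2)\le x_k(c)/2 .$$
Thus $u_c(\theta^\circ,\theta)\le u_k(c)/2$, and $c$ never has its current level again.

So there are at most $DL$ successes on $\mathcal E$, and there are always at most $DK\le D\Lambda$. The expected number of successes is at most $2DL$. Hence
$$\mathbb E\sum_k\sum_{c\text{ heavy}}x_k(c)\lesssim DL^2 .\tag{6}$$

*Step 3: light coins.* Work on $\mathcal E$. Fix $j$ and write $S_k=S_{k,j}$. Define
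$$\nu_k(c)=2^{-j}\,P^{a_k}_{\theta^\circ}\big(c\text{ is among the first }2^j\text{ coins of }S_k\text{ to be tossed}\big),$$
which is zero for $c\notin S_k$. Put $\eta^2=\min\{4C_0\zeta^2,\eta_0^2\}$. These weights have three properties.

- **(a)** $F_{a_k}(u_k\mathbf 1_{S_k})\le\mathbb E\min\{1,2^{-j}\#(\text{tossed coins in }S_k)\}=\sum_c\nu_k(c)$.
- **(b)** $\nu_k(c)\le1$. Also $\nu_k(c)\le2x_k(c)\le2\eta^2$ for $c\in S_k$, by lightness and (3).
- **(c)** For $i<k$ and $S\subseteq S_k$, we have $\sum_{c\in S}\nu_i(c)\le2F_{a_i}(u_k\mathbf 1_S)$.

For (c), the left side is at most $\mathbb E\min\{1,2^{-j}\#(\text{tossed coins in }S)\}$ under $a_i$, and $u_k>2^{-j-1}$ on $S$.

Let $V_k(c)=\sum_{i<k}\nu_i(c)$. Apply (1) to $\theta_k$ and to all rounds of the phase before epoch $k$. Together with (c), this gives
$$\sum_{c\in S}V_k(c)\le2C_0\big(|S|L+R\zeta^2\big)\qquad\text{for all }S\subseteq S_k.\tag{7}$$

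Let $S_k^+=\{c\in S_k:V_k(c)>4C_0L\}$. Taking $S=S_k^+$ in (7) and absorbing the term $2C_0|S|L$ into the left side yields
$$\sum_{c\in S_k^+}V_k(c)\le4C_0R\zeta^2 .$$

For each coin $c$, the epochs with $c\notin S_k^+$ contribute at most $4C_0L+1$ to $\sum_k\nu_k(c)$. In the remaining epochs, $\nu_k(c)\le1\le V_k(c)$, so
$$\frac{\nu_k(c)}{V_k(c)}\le2\ln\frac{V_{k+1}(c)}{V_k(c)} .$$
These ratios therefore sum to at most $2\ln K$ for each coin. By Cauchy–Schwarz and (b),
$$\sum_k\sum_{c\in S_k^+}\nu_k(c)\le\Big(\sum_k\sum_{c\in S_k^+}V_k(c)\Big)^{1/2}\Big(\sum_k\sum_{c\in S_k^+}\frac{\nu_k(c)^2}{V_k(c)}\Big)^{1/2}\lesssim\zeta\eta\sqrt{KRDL}.$$
By (a), level $j$ contributes $\lesssim DL+\zeta\eta\sqrt{KRDL}$ to the sum of (5) over $k$.

*Step 4: conclusion.* Sum over the levels and use $\mathbb E\sqrt R\le\sqrt{KL}$. Combine this with (4)–(6), and use $W\le1$ off $\mathcal E$. We get
$$\mathbb E\,W(\Theta^r)^2\lesssim L^2\big(D/K+\sqrt D\,\zeta\eta\big).$$
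Finally, $\sqrt D\,\zeta\eta\lesssim\sqrt L\,\phi(\zeta)^2=\sqrt L\,D/K$. ∎

### A.5 Proof of the upper bounds

For $r\ge0$, let $r^*$ be the last valid phase up to $r$, or $0$ if there is none. Then $\Theta^r\subseteq\Theta^{r^*}$, and $\theta^\circ\in\Theta^{r^*}$ on $\mathcal E$.

If $r^*<r$, phase $r^*+1$ is invalid, so $\sqrt{D/2^{r^*+1}}<\phi(\varepsilon+\gamma)$. Since $\phi(\zeta)/\zeta$ is nonincreasing and at most $D^{1/4}$, we have $\phi(\varepsilon+\gamma)\le\phi(\varepsilon)+D^{1/4}\gamma$.

Apply Lemma 5.2 to phase $r^*$, or use $W\le1$ if $r^*=0$. On $\mathcal E$, (3) and Lemma 4.2 also give $W(\Theta^0)^2\le48D\eta_0^2$. Together, these show
$$\mathbb E\,W(\Theta^{r^*})\lesssim L^{3/2}\min\Big\{\sqrt{D/2^r}+\phi(\varepsilon),\ \sqrt{D\kappa/N}\Big\}.\tag{8}$$
Here we absorbed $D^{1/4}\gamma$ and $\Pr(\mathcal E^c)$ using $2^r,N\le\Lambda$.

*Theorem 5.3(i).* Take $N=0$, let $\theta^*$ minimize $e$, and put $\varepsilon=e^*$. Let $r$ be the largest integer with $12L2^r\le M$. If $r<1$, the claim is trivial.

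The total length of phases $1,\dots,r$ is a sum of independent variables in $[0,2^r]$, with mean at most $2^{r+1}L$. By Chernoff, these phases finish within $M$ rounds except with probability $2^{-12L}$. If they do and $\mathcal E$ holds, both $\hat\theta$ and $\theta^\circ$ lie in $\Theta^{r^*}$. So (8) gives
$$\mathbb E\max_ah(P^a_{\hat\theta},P^a_{\theta^*})\le\tilde O\big(D^{1/4}\varepsilon+\sqrt{D/M}\big).\tag{9}$$
The triangle inequality completes the proof. Note that (9) holds for any $\theta^*$ with $e(\theta^*)\le\varepsilon$.

*Theorem 5.4(i).* An action played in phase $r+1$ is optimal under some $\theta\in\Theta^{r^*}$. On $\mathcal E$, both this action and an optimal action for $\theta^\circ$ lie in $\mathcal A(\Theta^{r^*})$. Its gap under $\theta^\circ$ is therefore at most $2\sqrt2\,W(\Theta^{r^*})$. Its base gap exceeds this by at most $2\sqrt2(\varepsilon+\gamma)$.

The length of phase $r+1$ is independent of the past and has mean at most $2^{r+1}L$. That phase starts only if $2^{r+1}\le T+1$. Summing (8) over the phases bounds the regret by a constant times
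$$(\varepsilon+\gamma)T+L^{5/2}\,T\Big(\phi(\varepsilon)+\min\big\{\sqrt{D/T},\sqrt{D\kappa/N}\big\}\Big).$$
Now $\phi(\varepsilon)^4\le2D\varepsilon^4/(1+N\varepsilon^2/\kappa)$, and the minimum is at most $\sqrt{2D/(T+N/\kappa)}$. The regret is also at most $T$. This gives $\tilde O(T\rho(N/\kappa))$.

*Theorem 5.5(i).* The learner has two options.

- It can ignore the base data and run `TMech` on the abstract CMAB, which is an exact abstraction of itself. By Theorem 5.4(i) with $N=0$, the regret is $\tilde O(\sqrt{DT})$.
- It can learn $\hat\theta$ from the base data and always play an optimal action for $\hat\theta$. By (9), the regret is $\tilde O\big(T(D^{1/4}\varepsilon+\sqrt{D/M})\big)$.

Knowing $\varepsilon$, it picks the option with the smaller bound. ∎

### A.6 Proof of the lower bounds

We use Example 3.1 with $z$ uniform. Let $n=\lfloor D/5\rfloor\ge2$ and $s=\lfloor n/q\rfloor$. The example has three elementary properties.

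- **(P1)** The KL divergence between $\mathrm{Bernoulli}(p)$ and $\mathrm{Bernoulli}((1+\delta)p)$, in either order, is at most $2p\delta^2=\delta^2/(2s)$.
- **(P2)** Under any intervention, the base and abstract outcomes are the same function of independent coins, of which at most $\min\{\tau,s\}$ differ in law. So the squared IC error is at most $\min\{\tau,s\}\,\delta^2/(4s)$.
- **(P3)** Each additional match raises the abstract mean reward by at least $p\delta(1-2ps)=\delta/(8s)$. If $\tau\le s$, every action with fewer than $\tau$ matches has base gap at least $\delta/8$.

The *null base* is the base model with $\tau=\infty$. It does not depend on $z$. A run against the true base and a run against the null base can be coupled so that they agree until a base action has at least $\tau$ matches.

**Lemma A.1 (Few draws).** *Suppose the learner's only information about $z$ consists of adaptively chosen draws of the $U_j$, with at most $qB$ draws from each slot. If $B\delta^2\le s/4$, the expected fraction of matches among its $Ts$ slot choices is at most $3/4$.*

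*Proof.* Fix a slot $g$ and the hidden ads of the other slots. Let $\mathbb E_0$ refer to the model in which slot $g$ has no hidden ad, and let $\mathbb E_i$ refer to $z_g=i$. Let $A_i$ be the fraction of rounds that show ad $i$, and let $B_i$ be the number of draws of that ad.

By the chain rule, (P1) and Pinsker's inequality,
$$\mathbb E_iA_i\le\mathbb E_0A_i+\sqrt{\mathbb E_0B_i\,\delta^2/(4s)} .$$
Averaging over $i$ gives at most $1/q+\sqrt{B\delta^2/(4s)}\le3/4$. ∎

**Lemma A.2 (The gate stays closed).** *Let $B\ge1$, $\lambda=\ln(16nB)$ and $C_1=10^5$. Suppose that*
$$0<3\varepsilon\le\delta\le1,\qquad\delta^4\le\frac{\varepsilon^4n}{C_1\lambda}.$$
*If $N\ge1$, suppose also that*
$$\delta\le\frac1\lambda,\qquad\delta^4\le\frac{\varepsilon^2n}{C_1\lambda N}.$$
*Put $q=\lceil200\delta^2/\varepsilon^2\rceil$ and $\tau=800s/q$. Then the IC error is at most $\varepsilon$, and $\tau\le s$. A learner with $N$ simulator calls and $B$ base rounds plays a base action with at least $\tau$ matches with probability at most $1/8$.*

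*Proof.* We have $1800\le q\le201\delta^2/\varepsilon^2$, so $\tau\le s$ and $q^2\le n/\lambda$. It follows that $s\ge n/(2q)$ and $\tau\ge400\lambda$. By (P2), the squared IC error is at most $200\delta^2/q\le\varepsilon^2$.

Give the learner $N$ independent draws of the whole vector $U$ at the outset. From these it can simulate any $N$ calls. Given the draws, the $z_g$ are independent. Let $\pi_g$ be the largest posterior probability of a value of $z_g$. We claim that $\mathbb E\pi_g\le8/q$, which is clear for $N=0$.

For $N\ge1$, let $\ell_i$ be the likelihood ratio for "ad $i$ is hidden" against "no ad of this slot is hidden". Then $\mathbb E\pi_g=\mathbb E_0\max_i\ell_i/q$.

Under $\mathbb E_0$, $\ell_i$ is a product of $N$ independent factors $1+\xi$, with $\mathbb E\xi=0$, $|\xi|\le\delta$ and $\mathbb E\xi^2\le\delta^2/s$. Put $r=\ln q$, so that $1\le r\le\lambda$ and $r\delta\le1$. Then
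$$\mathbb E(1+\xi)^r\le\mathbb E\exp(r\xi)\le\exp(r^2\delta^2/s).$$
Consequently,
$$\mathbb E_0\max_i\ell_i\le\big(q\,\mathbb E_0\ell_1^r\big)^{1/r}\le\exp\big(1+Nr\delta^2/s\big)\le\exp(2)<8,$$
because $Nr\delta^2/s\le402N\lambda\delta^4/(\varepsilon^2n)\le1$. This proves the claim.

By Markov's inequality, $\sum_g\pi_g\le128s/q$ except with probability $1/16$. Condition on draws for which this holds. Against the null base, the learner's actions are then independent of $z$. The number of matches of each action is a sum of independent indicators with mean at most $128s/q\le\tau/6$.

By Chernoff, some action reaches $\tau$ matches with probability at most $B2^{-\tau}\le1/16$. The coupling transfers this bound to the true base. ∎

*Theorem 5.3(ii).* Take $N=0$, $B=M+1$ and
$$\delta=\min\big\{1,\ \varepsilon\,(n/(C_1\lambda))^{1/4}\big\}.$$
For $C$ large enough, $\delta\ge3\varepsilon$. Treat an optimal action for $\hat\theta$ as base action number $M+1$. Its base gap is at most $2\sqrt2\,e(\hat\theta)$. By Lemma A.2 and (P3), that gap is at least $\delta/8$ with probability at least $7/8$. Hence $\mathbb E\,e(\hat\theta)\ge\delta/26$.

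*Theorem 5.4(ii).* We bound the three terms of $\rho(N)$ separately, and use the design that gives the largest bound.

1. *The term $\sqrt{D/(N+T)}$.* Take $q=2$ and $\tau=0$, so that the two models coincide. Reveal the whole vector $U$ at every call and round. Put $\delta^2=\min\{1,s/(4(N+T))\}$. Lemma A.1 with $B=N+T$, together with (P3), gives regret at least $\delta T/32$.

2. *The term $\varepsilon$.* Let the abstract model be $X'\to Y'$, with $Y'\sim\mathrm{Bernoulli}(1/2)$ for both values of $X'$. Let the base variable $X$ range over $\{1,\dots,2T\}\times\{0,1\}$, and let $\alpha$ drop the first coordinate. The actions set $X$. The base reward has mean $(1+\varepsilon)/2$ for one uniformly hidden first coordinate, and mean $1/2$ otherwise. The IC error is at most $\varepsilon$. By coupling with the model in which all means are $1/2$, the hidden coordinate is tried with probability at most $1/2$. The regret is at least $\varepsilon T/4$.

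3. *The fourth-root term.* Assume $\varepsilon>0$. Take $B=T$ and
$$\delta=\min\Big\{\frac1\lambda,\ \varepsilon\Big(\frac n{C_1\lambda}\Big)^{1/4},\ \Big(\frac{\varepsilon^2n}{C_1\lambda N}\Big)^{1/4}\Big\}\ \gtrsim\ \frac1\lambda\min\Big\{1,\Big(\frac{D\varepsilon^4}{1+N\varepsilon^2}\Big)^{1/4}\Big\}.$$
If $\delta\ge3\varepsilon$, Lemma A.2 and (P3) give regret at least $7\delta T/64$. Otherwise, item 2 gives regret at least $\delta T/12$.

None of these arguments depends on when the simulator is called.

*Theorem 5.5(ii).* Item 1, with $M$ in place of $N$, gives regret $\Omega\big(T\min\{1,\sqrt{D/(M+T)}\}\big)$.

For the remaining term, assume $\varepsilon>0$. Take $N=0$ and $B=M$ in the definition of $\lambda$, and put
$$\delta_0=\min\big\{1,\ \sqrt{n/(8T)},\ \varepsilon\,(n/(C_1\lambda))^{1/4}\big\}.$$
If $\delta_0\ge3\varepsilon$, use the instance of Lemma A.2 with $\delta=\delta_0$. Otherwise use $q=2$, the null base and $\delta=\delta_0/3$; its IC error is at most $\varepsilon$ by (P2). In both cases, the run agrees with the run against the null base with probability at least $7/8$.

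In the null run, the base experiments carry no information about $z$. In each abstract round, reveal $U_j$ for every ad shown, which makes $T$ draws per slot. Since $sq\ge n/2$, we have $(T/q)\delta^2\le s/4$. Lemma A.1 then bounds the expected fraction of matches by $3/4$.

In the true run, this fraction is therefore at most $7/8$. By (P3), the regret is at least $\delta T/64$, which is $\tilde\Omega\big(T\min\{1,\sqrt{D/T},D^{1/4}\varepsilon\}\big)$.

The larger of the two bounds is $\tilde\Omega(T\rho')$, because
$$\rho'\le\min\big\{1,\sqrt{D/T},D^{1/4}\varepsilon\big\}+\min\big\{1,\sqrt{2D/(M+T)}\big\}.\qquad∎$$
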